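\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Accelerated First-Order Methods: A Short Proof via Mechanical Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Siegel's convergence theorem for discretized damped Hamiltonian dynamics, which covers accelerated gradient, forward-backward and coordinate descent. When two consecutive values of the Lyapunov function are expanded about the point where the gradient is sampled, their weighted difference splits exactly into a change of mechanical energy and a strong convexity gap. Each part is non-positive in expectation by one instance of the hypothesis. We keep the scheme, the hypotheses and the constants of the original theorem, and treat the non-smooth stochastic case directly. The same identity also gives the classical rate of Nesterov's scheme.
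\end{abstract}

\section{Introduction}
Accelerated gradient methods are a standard tool for solving
\begin{equation}
    \argmin_{x\in\mathbb{R}^d} f(x)
\end{equation}
when $f$ is strongly convex and the dimension is large. By adding momentum to gradient descent, they reduce the number of iterations needed to halve the error from $O(\kappa)$ to $O(\sqrt{\kappa})$, where $\kappa$ is the condition number. They originate with Polyak \cite{polyak} and Nesterov \cite{nesterov83,nesterov04}, and were later adapted to composite objectives \cite{beck} and to random coordinate updates \cite{nesterov12}.

Much effort has gone into making their analysis transparent. The methods are related to differential equations in \cite{su,wilson,luochen,chenluo} and to the proximal point method in \cite{ahn}, and direct Lyapunov proofs are given in \cite{bansal,daspremont,liu,zhou}. Siegel \cite{siegel} found one discretization of a damped Hamiltonian system, and one decrease condition, which together cover smooth, composite and coordinate methods. His main result is Theorem 5 of \cite{siegel}. It contains his other results on discrete schemes for strongly convex objectives, Theorems 2--4, as special cases.

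Our contribution is a proof of this theorem which consists of one subtraction and two uses of the hypothesis. The usual proofs follow the Lyapunov function through the stages of an iteration, or follow an auxiliary sequence of points. They then need a quadratic identity to put the resulting cross terms back together. We instead write the old and the new Lyapunov function at the same position, so that they differ only in the objective value and the velocity. The cross term between position and velocity then cancels, and no square has to be reassembled.

The ingredients have precedents. Expanding about the extrapolated point occurs in Nesterov's calculation of the minimum of an estimate function \cite[Section 2.2]{nesterov04}. Closest to our calculation, Gupta, Siegel and Wojtowytsch \cite{gupta} use such an expansion as one step of a longer argument with undetermined coefficients. The energy inequality for inertial methods is also well known; see for instance \cite{chambolle}. What we add is the observation that Siegel's Lyapunov inequality is just the sum of this energy inequality and a multiple of the strong convexity inequality.

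Section \ref{sec-ode} shows the splitting in continuous time, and Section \ref{sec-intuition} explains why it survives discretization. Section \ref{sec-discrete}, which can be read on its own, contains the theorem, its complete proof, and a comparison with earlier proofs. We recover the special cases in Section \ref{sec-cases} and treat Nesterov's scheme in Section \ref{sec-nesterov}.

\section{The Differential Equation}\label{sec-ode}
We use the following standard terminology.
\begin{definition}
Let $\alpha,L>0$. A differentiable function $f$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $\alpha$-strongly convex if for all $x,z$,
\begin{equation}\label{strong}
    f(x)-f(z)\le\langle\nabla f(x),x-z\rangle-\frac{\alpha}{2}\|x-z\|^2.
\end{equation}
\end{definition}
In particular, the minimizer $x^*$ of such a strongly convex function satisfies
\begin{equation}\label{growth}
    \frac{\alpha}{2}\|z-x^*\|^2\le f(z)-f(x^*).
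\end{equation}
The dynamics to be discretized are
\begin{equation}\label{ode}
    \dot x=v,\qquad \dot v=-2\sqrt{\alpha}\,v-\nabla f(x).
\end{equation}

\begin{theorem}[\cite{wilson}; Theorem 1 in \cite{siegel}]
Let $f$ be differentiable and $\alpha$-strongly convex. Every solution of \eqref{ode} with $v(0)=0$ satisfies
$$f(x(t))-f(x^*)\le 2e^{-\sqrt{\alpha}t}\,(f(x(0))-f(x^*)).$$
\end{theorem}
\begin{proof}
Put $u=\sqrt{\alpha}(x-x^*)$ and let $H=f(x)-f(x^*)+\frac12\|v\|^2$ be the mechanical energy. The usual Lyapunov function is
$$L(t)=f(x)-f(x^*)+\tfrac12\|u+v\|^2=H+\tfrac12\|u\|^2+\langle u,v\rangle.$$
When we differentiate using \eqref{ode} and add $\sqrt{\alpha}L$, the multiples of $\langle u,v\rangle$ cancel, leaving
\begin{equation}\label{split-ode}
    \dot L+\sqrt{\alpha}L=\Big[\dot H+\frac{3\sqrt{\alpha}}{2}\|v\|^2\Big]
    +\sqrt{\alpha}\Big[f(x)-f(x^*)-\langle\nabla f(x),x-x^*\rangle+\frac{\alpha}{2}\|x-x^*\|^2\Big].
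\end{equation}
The first bracket is non-positive because $\dot H=-2\sqrt{\alpha}\|v\|^2$, and the second by \eqref{strong}. So $L(t)\le e^{-\sqrt{\alpha}t}L(0)$, and \eqref{growth} gives $L(0)\le2(f(x(0))-f(x^*))$.
\end{proof}

\section{Intuition Behind the Proof}\label{sec-intuition}
The two brackets in \eqref{split-ode} express separate facts. The first says that friction dissipates energy, and does not involve the location of the minimizer. The second says that the force points towards the minimizer, and does not involve the velocity. The only term which couples the two is $\langle u,v\rangle$, and the damping rate is the one which makes it drop out.

In a discrete method $u$ and $v$ both jump, so one expects many new cross terms. These can be avoided by observing the particle at the point $x_n'$ where the force is sampled. Seen from there, an iteration leaves $u$ alone and only changes the velocity, by a kick followed by friction:
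$$u+v\ \longmapsto\ u+\frac{v-sg}{r}.$$
Here $s$ is the step size, $g$ is the sampled gradient and $r=1+s\sqrt{\alpha}$. Friction divides the coupling term $\langle u,v\rangle$ by $r$, which is exactly the contraction we want to prove. So this term drops out as it did in continuous time.

\section{Discrete Dynamics}\label{sec-discrete}
Let $\alpha,s>0$, and let $f:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ attain a finite minimum at $x^*$. In this section $f$ need not be smooth or convex. Starting from given $x_0$ and $v_0$, the scheme of \cite{siegel} is
\begin{equation}\label{scheme}
\begin{split}
    x_n'&=x_n+sv_n,\\
    v_n'&=v_n-(1+s\sqrt{\alpha})^{-1}\left(s\sqrt{\alpha}\,v_n+sg_n\right)-s\sqrt{\alpha}\,v_n',\\
    x_{n+1}&=x_n'-\delta_n,\\
    v_{n+1}&=v_n'+(1+s\sqrt{\alpha})^{-1}\sqrt{\alpha}\,\delta_n.
\end{split}
\end{equation}
The vectors $g_n$ and $\delta_n$ may be random and may depend on each other. We write $\E_n$ for the expectation conditional on everything before they are drawn. They are required to satisfy the decrease condition
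\begin{equation}\label{condition}
    f(x_{n+1})-f(z)\le\langle\E_n(g_n),x_n'-z\rangle-\frac{\alpha}{2}\|x_n'-z\|^2-\frac{s^2}{2}\|g_n\|^2\qquad\text{for all }z.
\end{equation}
The Lyapunov function is
\begin{equation}\label{lyapunov}
    L_n=f(x_n)-f(x^*)+\frac12\|\sqrt{\alpha}(x_n-x^*)+(1+s\sqrt{\alpha})v_n\|^2.
\end{equation}

\begin{theorem}[Theorem 5 in \cite{siegel}]\label{main}
If every step of \eqref{scheme} satisfies \eqref{condition}, then
$$\E_n(L_{n+1})\le(1+s\sqrt{\alpha})^{-1}L_n.$$
Consequently, when $v_0=0$,
\begin{equation}\label{rate}
    \E(f(x_n)-f(x^*))\le(1+s\sqrt{\alpha})^{-n}\Big(f(x_0)-f(x^*)+\frac{\alpha}{2}\|x_0-x^*\|^2\Big).
\end{equation}
\end{theorem}

No extra moment assumption is needed. Indeed, \eqref{condition} at $z=x^*$ bounds both $f(x_{n+1})-f(x^*)\ge0$ and $\|g_n\|^2$ by quantities known before step $n$, so the conditional expectations below are finite. We may also assume $f(x_n)<\infty$, since otherwise $L_n=\infty$.

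\begin{proof}[Proof of Theorem \ref{main}]
Put $r=1+s\sqrt{\alpha}$, $u=\sqrt{\alpha}(x_n'-x^*)$ and $p=v_n-sg_n$. By the first line of \eqref{scheme}, the vector inside the norm in $L_n$ is $u+v_n$. The one in $L_{n+1}$ is $u+rv_n'$, since $\delta_n$ cancels, and the second line says that $rv_n'=p/r$. Thus
\begin{align*}
    L_n&=f(x_n)-f(x^*)+\tfrac12\|u\|^2+\langle u,v_n\rangle+\tfrac12\|v_n\|^2,\\
    rL_{n+1}&=r\big(f(x_{n+1})-f(x^*)+\tfrac12\|u\|^2\big)+\langle u,p\rangle+\tfrac{1}{2r}\|p\|^2.
\end{align*}
Since $\langle u,p-v_n\rangle=-(r-1)\langle g_n,x_n'-x^*\rangle$, subtracting gives
\begin{equation}\label{split}
\begin{split}
    rL_{n+1}-L_n={}&\Big[f(x_{n+1})+\frac{1}{2r}\|p\|^2-f(x_n)-\frac12\|v_n\|^2\Big]\\
    &+(r-1)\Big[f(x_{n+1})-f(x^*)-\langle g_n,x_n'-x^*\rangle+\frac{\alpha}{2}\|x_n'-x^*\|^2\Big].
\end{split}
\end{equation}
Both brackets have non-positive conditional mean. For the second, this is \eqref{condition} at $z=x^*$. For the first, we use $r\ge1$ and \eqref{condition} at $z=x_n$, which gives
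\begin{equation}\label{energy}
    \E_n\big(f(x_{n+1})-f(x_n)\big)\le\E_n\Big(s\langle g_n,v_n\rangle-\frac{s^2}{2}\|g_n\|^2\Big)=\E_n\Big(\frac12\|v_n\|^2-\frac12\|p\|^2\Big).
\end{equation}
Hence $r\E_n(L_{n+1})\le L_n$. Iterating, $\E(f(x_n)-f(x^*))\le\E(L_n)\le r^{-n}L_0$, which is \eqref{rate} when $v_0=0$.
\end{proof}

The proof uses \eqref{condition} only in conditional mean, and only at $z=x_n$ and $z=x^*$. Neither of these two instances suffices alone. To see this, take $f(x)=x^2/2$, $\alpha=1$, $s=1/2$, $x_0=1$ and $v_0=0$, so that $L_0=1$. The choice $g_0=\delta_0=0$ satisfies \eqref{condition} at $x_0$ and has $L_1=1$. The choice $g_0=4$, $\delta_0=-1/2$ satisfies it at $x^*$ and has $L_1\ge9/8$.

\subsection{Comparison with Earlier Proofs}
Comparing the objective with its values at the previous iterate and at the minimizer is common to our proof and to those below. The difference lies in the algebra needed to combine the two comparisons.

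The proof in \cite{siegel} is built up across three theorems. It computes the change in the Lyapunov function separately for the position step, the velocity step and the correction $\delta_n$. The velocity step needs an identity for increments which are partly explicit and partly implicit, and $L_{n+1}$ is recovered at the end by completing a square. Chen and Luo \cite[Section 6.3]{chenluo} also divide their semi-implicit iteration into stages. They compare these with the continuous vector field, apply a Lyapunov inequality proved for the flow, and bound the discrepancy.

Among direct proofs for Nesterov's scheme, the most concise fully written one we know is that of Liu \cite[Theorem 8]{liu}, for smooth objectives and exact gradients. Like \cite[Section 5.5]{bansal}, it introduces an auxiliary sequence and derives its recursion. It expands the new squared distance into six terms, rewrites one by the three-point identity and splits another. After substituting the inequalities for $f$, it checks that a leftover inner product vanishes. The recent framework of Zhou, Ma and Yang \cite[Section 3]{zhou}, which also covers faster methods for smooth objectives, combines two separately proved recursions. One of them rests on the identity for the squared norm of a convex combination.

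The proof above has no intermediate Lyapunov values and makes no comparison with the flow. It uses no three-point or convex combination identity, no Jensen or Young inequality, and no rule for norms beyond the expansion of $\|a+b\|^2$. The saving is not due to a more convenient algorithm: in Section \ref{sec-nesterov} we obtain the result of \cite{liu} from the same identity \eqref{split}.

\section{Smooth, Composite and Coordinate Methods}\label{sec-cases}
Theorem 3 of \cite{siegel} is the case of Theorem \ref{main} without randomness. For completeness, we check \eqref{condition} for the other methods considered there. These verifications are standard and follow \cite{siegel}.

\subsection{Gradient and Coordinate Steps}
Suppose that $f$ is differentiable and $\alpha$-strongly convex, and that
\begin{equation}\label{descent}
    \E_n(g_n)=\nabla f(x_n'),\qquad f(x_{n+1})\le f(x_n')-\frac{s^2}{2}\|g_n\|^2.
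\end{equation}
Adding \eqref{strong} at $x=x_n'$ gives \eqref{condition}. So $L_n$ contracts as in Theorem \ref{main}, and for $v_0=0$ the bounds \eqref{rate} and \eqref{growth} yield
$$\E(f(x_n)-f(x^*))\le2(1+s\sqrt{\alpha})^{-n}(f(x_0)-f(x^*)).$$
This is Theorem 4 of \cite{siegel}.

If $f$ is $L$-smooth, the choice $g_n=\nabla f(x_n')$, $\delta_n=g_n/L$ lowers $f$ by at least $\|g_n\|^2/(2L)$. Thus \eqref{descent} holds for every $s\le1/\sqrt{L}$, which gives Theorem 2 of \cite{siegel}.

Suppose instead that $\partial_if$ is $\ell_i$-Lipschitz along the $i$-th coordinate direction $e_i$. Let $s=(\sum_i\sqrt{\ell_i})^{-1}$, draw $i$ with probability $s\sqrt{\ell_i}$ as in \cite{allenzhu,stich}, and set
$$g_n=\frac{\partial_if(x_n')}{s\sqrt{\ell_i}}\,e_i,\qquad\delta_n=\frac{\partial_if(x_n')}{\ell_i}\,e_i.$$
Then $g_n$ is unbiased, and $f$ drops by at least $(\partial_if(x_n'))^2/(2\ell_i)=\frac{s^2}{2}\|g_n\|^2$. So \eqref{descent} holds again.

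\subsection{Forward-Backward Steps}
For composite objectives, \eqref{condition} is the usual inequality for the gradient mapping \cite{nesterov04,beck}.
\begin{lemma}[Lemma 1 in \cite{siegel}]\label{prox}
Let $f=\phi+\psi$, where $\phi$ is $L$-smooth and $\alpha$-strongly convex and $\psi$ is closed, proper and convex. If $s\le1/\sqrt{L}$, then \eqref{condition} holds for
$$x_{n+1}=\argmin_y\Big(\psi(y)+\frac{1}{2s^2}\|y-x_n'+s^2\nabla\phi(x_n')\|^2\Big),\qquad\delta_n=s^2g_n=x_n'-x_{n+1}.$$
\end{lemma}
\begin{proof}
Optimality of $x_{n+1}$ means that $g_n-\nabla\phi(x_n')\in\partial\psi(x_{n+1})$, so
$$\psi(x_{n+1})-\psi(z)\le\langle g_n-\nabla\phi(x_n'),x_{n+1}-z\rangle.$$
Smoothness and strong convexity of $\phi$ at $x_n'$, together with $Ls^2\le1$, give
$$\phi(x_{n+1})-\phi(z)\le\langle\nabla\phi(x_n'),x_{n+1}-z\rangle+\frac{s^2}{2}\|g_n\|^2-\frac{\alpha}{2}\|x_n'-z\|^2.$$
Add the two inequalities and substitute $x_{n+1}=x_n'-s^2g_n$ on the right.
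\end{proof}

\section{Nesterov's Scheme}\label{sec-nesterov}
Let $q=s\sqrt{\alpha}<1$. In terms of position and velocity, Nesterov's constant momentum scheme \cite{nesterov04} reads
\begin{equation}\label{nesterov}
    x_n'=x_n+sv_n,\qquad x_{n+1}=x_n'-s^2g_n,\qquad v_{n+1}=\frac{1-q}{1+q}(v_n-sg_n).
\end{equation}
Eliminating the velocity gives the familiar extrapolation $x_{n+1}'=x_{n+1}+\frac{1-q}{1+q}(x_{n+1}-x_n)$.

\begin{theorem}
If every step of \eqref{nesterov} satisfies \eqref{condition}, then the Lyapunov function \eqref{lyapunov} satisfies $\E_n(L_{n+1})\le(1-q)L_n$.
\end{theorem}
With $s=1/\sqrt{L}$ and $\kappa=L/\alpha>1$, Lemma \ref{prox} turns this into the classical rate $(1-\kappa^{-1/2})^n$, for smooth and composite objectives alike.
\begin{proof}
Keep $u=\sqrt{\alpha}(x_n'-x^*)$, but now put $r=(1-q)^{-1}$ and $p=v_n-rsg_n$. The vector in $L_n$ is still $u+v_n$, and the one in $L_{n+1}$ is
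$$u-qsg_n+(1-q)(v_n-sg_n)=u+p/r.$$
Since $rs\sqrt{\alpha}=r-1$, the identity \eqref{split} holds as written. We have
$$\frac{1}{2r}\|p\|^2\le\frac12\|v_n\|^2-s\langle g_n,v_n\rangle+\frac{rs^2}{2}\|g_n\|^2.$$
Let $G=\frac{s^2}{2}\E_n(\|g_n\|^2)$. By \eqref{condition} at $x_n$ and at $x^*$, the two brackets in \eqref{split} have conditional means at most $(r-1)G$ and $-G$ respectively. Hence $r\E_n(L_{n+1})\le L_n$.
\end{proof}

\section{Conclusion}
For the schemes considered here, the accelerated rate follows from two facts: a step does not increase the expected mechanical energy, and the expected force points towards the minimizer. Writing the Lyapunov function at the point where the force is sampled separates these facts exactly, and neither randomness nor non-smoothness adds a step to the calculation. It would be interesting to know whether methods with better constants, such as those studied in \cite{zhou}, admit an equally direct splitting.

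\end{document}
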